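# The Limits of Linear Statistics for Collaborative Distributed Learning under Sparse Random Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Xu and Huang reduce the expected population risk (EPR) of a target node by allocating eigenvectors of the EPR norm matrix to a known list of helper nodes. In their Gaussian model, we study how far the risk can be reduced when the statistics are assigned before it is known which nodes will respond. For scalar messages and Poisson participation, we prove a lower bound for every design, dimension, norm matrix and finite set of sample sizes. Random-sign combinations of eigenvectors attain it within a factor $1+O(k_{\min}^{-1/2})$, uniformly in the dimension and the norm matrix, provided that the helpers' sample sizes are at most a constant multiple of the target's. Here $k_{\min}$ is the smallest expected number of responders of any one sample size. With equal sample sizes, the bound says that each well-learned direction costs one extra message. The result extends to finite populations with a small response probability. For $m$-dimensional messages and equal sample sizes, the scalar law fails for every $m\ge2$. The least overhead per direction is then below $1$, below $0.791$ for large $m$, and never below $1/2$.

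## I. Introduction

In one-shot collaborative learning, each worker summarizes its data by a few numbers, and a target node combines these summaries with its own samples. Tong, Xu and Huang [1] asked which $m$-dimensional empirical means the workers should send; see also [2]. For large samples they obtained a Gaussian estimation problem whose squared error is weighted by the EPR norm matrix $\mathbf H$. Their method searches over partitions of the nodes and gives each group an eigenvector of $\mathbf H$.

This search needs the list of nodes that will transmit. In large federated systems, a small and unpredictable fraction of the devices responds in each round [3]. Some directions are then reported repeatedly while others are missed. We ask how much of the benefit of collaboration survives when the designer may assign arbitrary linear statistics but cannot choose the responders.

For scalar messages from nodes with $n$ samples each, the answer is as follows. Suppose that the target has $n_0$ samples, and write the eigenvalues of its error covariance as $1/(n_0+b_j)$. Then $b_j$ is the number of samples effectively gained in direction $j$. With $k$ known nodes, $\sum_j b_j=kn$. With a Poisson number of responders of mean $k$, we prove that every design satisfies
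$$\frac1n\sum_j b_j+\sum_j\frac{b_j}{n_0+b_j}\le k.\tag{1}$$
Thus each direction with $b_j\gg n_0$ wastes one node. For large $k$ and bounded $n/n_0$, this is asymptotically the only constraint. We also find the corresponding region for unequal sample sizes. Finally, we show that vector messages can avoid part of the waste, but never more than half of it.

Several lines of work are close to this question. With known participants, scalar designs of this kind are treated by majorization [4], [5]. For random designs, Jensen's inequality gives the bound of Opper and Vivarelli [6], which yields (1) without its second sum. That sum comes from the Marchenko–Pastur equation [7]. It is familiar as a description of particular random designs, through the effective interference of Tse and Hanly [8] and the learning-curve approximation in [9].

The closest converse that we know is due to Mourtada [10]. For $k$ i.i.d. nondegenerate vectors in $\mathbb R^d$ with second moment $\boldsymbol\Sigma$, he proves
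$$\mathbb E\operatorname{tr}\Big[\boldsymbol\Sigma\Big(\sum_ix_ix_i^{\mathrm T}\Big)^{-1}\Big]\ge \frac d{k-d+1}.$$
His leave-one-out argument also gives a Marchenko–Pastur bound for isotropic designs. It requires the loss matrix to be the design's own second moment, so it does not compare different designs under a given $\mathbf H$. For unit-norm frames with random erasures, Haikin, Zamir and Gavish [11] bound the spectral moments up to order four, and the survey [12] formulates optimality conjectures for unweighted criteria. Subspace erasures with an isotropic signal are studied in [13].

Our scalar converse goes beyond these results in two respects: it constrains the entire spectrum of the error covariance, and it lets each statistic depend on the sender's sample size. Section II gives the model and the matrix inequality behind the converse. Section III solves scalar transmission, and Section IV treats vector transmission. The proofs are in the Appendix.

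## II. Preliminaries

### A. Asymptotic Model

We take the Gaussian approximation of [1] as our model. Node $i$ holds an information vector $\hat{\boldsymbol\phi}_i\sim\mathcal N(\boldsymbol\phi^*,\mathbf I/n_i)$ in $\mathbb R^d$, independently of the other nodes. For an alphabet $\mathcal X$ we have $d=|\mathcal X|-1$, after removing the coordinate fixed by normalization.

A responding node sends $\mathbf F_i^{\mathrm T}\hat{\boldsymbol\phi}_i$, where $\mathbf F_i\in\mathbb R^{d\times m}$ has orthonormal columns. When $m=1$ we write $\boldsymbol\mu_i$ for $\mathbf F_i$. The target, node $0$, knows the sample size and the statistic of each responder. Its loss is $(\tilde{\boldsymbol\phi}-\boldsymbol\phi^*)^{\mathrm T}\mathbf H(\tilde{\boldsymbol\phi}-\boldsymbol\phi^*)$, where we omit the factor $1/2$ of [1].

The matrix $\mathbf H\succeq0$ is known. It has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\boldsymbol v_1,\dots,\boldsymbol v_d$. The helpers fall into $r$ classes, and from now on $n_1>\dots>n_r$ denote the sample sizes of the classes.

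**Definition 1 (Random participation).** Fix $\boldsymbol k=(k_1,\dots,k_r)$ with positive entries.

- In the *finite-population model*, class $c$ contains $k_c/p$ nodes, where $0<p<1$. A design assigns a statistic to every node. Each node then responds independently with probability $p$.
- In the *Poisson model*, a design is one probability law on statistics for each class. The numbers of responders are independent Poisson variables with means $k_c$. Their statistics are drawn independently from the laws of their classes.

In both models, participation is independent of the data.

The Poisson model is the limit of the finite-population model as $p\to0$. We use it unless stated otherwise. We also write
$$\omega=1+\frac{n_1}{n_0},\qquad k_{\min}=\min_ck_c,\qquad \epsilon=\omega^3\sqrt{3/k_{\min}}.$$

### B. Computation of EPR

Let $c(i)$ be the class of responder $i$, and put
$$\mathbf S=\sum_in_{c(i)}\mathbf F_i\mathbf F_i^{\mathrm T},\qquad \mathbf R=(n_0\mathbf I+\mathbf S)^{-1},\qquad \mathbf M=\mathbb E\,\mathbf R .$$
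Given the responders, the maximum-likelihood estimator has error covariance $\mathbf R$, as in [1]. Its EPR is therefore $\operatorname{tr}(\mathbf{HM})$. This is also the minimax risk, because it is the limit of the Bayes risks under the priors $\mathcal N(0,s\mathbf I)$ as $s\to\infty$. The design problem is
$$\mathcal R_m(\mathbf H,\boldsymbol k)=\inf_{\text{designs}}\operatorname{tr}(\mathbf{HM}).$$
We call $\mathbf B=\mathbf M^{-1}-n_0\mathbf I\succeq0$ the *gain matrix* of a design.

The expectation $\mathbf M$ has no closed form in general. However, one side of the Marchenko–Pastur equation holds as a matrix inequality, without any isotropy or concentration assumption.

**Proposition 2.** Let $\mathbf A\succ0$, and let $\{x_i\}$ be a Poisson process in $\mathbb R^d$ with a finite intensity measure $\nu$ of bounded support. Then $\mathbf R=(\mathbf A+\sum_ix_ix_i^{\mathrm T})^{-1}$ satisfies
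$$(\mathbb E\,\mathbf R)^{-1}\preceq\mathbf A+\mathbb E\int\frac{xx^{\mathrm T}}{1+x^{\mathrm T}\mathbf Rx}\,\nu(dx).\tag{2}$$

## III. Scalar Transmission

In this section $m=1$. The following program takes the place of the integer program of [1]. The variable $b_{cj}$ is the number of effective samples that class $c$ supplies to direction $j$.

**Definition 3.** For a nonnegative array $(b_{cj})$, write $b_j=\sum_cb_{cj}$ and $\tau_j=1/(n_0+b_j)$. The array is *feasible* if
$$\sum_{j=1}^db_{cj}\Big(\frac1{n_c}+\tau_j\Big)\le k_c,\qquad c=1,\dots,r.\tag{3}$$
Let $\mathcal L(\mathbf H,\boldsymbol k)$ be the minimum of $\sum_j\lambda_j\tau_j$ over the compact set of feasible arrays.

**Theorem 4 (Lower bound).** For every scalar design in the Poisson model, the eigenvalues of $\mathbf B$ are the sums $b_1,\dots,b_d$ of a feasible array.

Conversely, every feasible array suggests a design. Put $s_c=\sum_jb_{cj}$, and let each node of class $c$ use
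$$\boldsymbol\mu=\sum_{j=1}^d\pm\sqrt{b_{cj}/s_c}\;\boldsymbol v_j\tag{4}$$
with independent uniform signs. A class with $s_c=0$ may use any statistic.

**Theorem 5 (Achievability).** For every feasible array, the design (4) in the Poisson model satisfies
$$(1-\epsilon)\,\mathbf M\preceq\sum_j\tau_j\boldsymbol v_j\boldsymbol v_j^{\mathrm T}.$$

Together, the two theorems determine the optimal EPR up to a factor that depends on neither $d$ nor $\mathbf H$.

**Corollary 6.** Write $\mathcal L=\mathcal L(\mathbf H,\boldsymbol k)$, and let $\mathcal R_1^{(p)}$ be the optimal scalar EPR in the finite-population model. If $\epsilon<1$, then
$$\mathcal L\le\mathcal R_1(\mathbf H,\boldsymbol k)\le\frac{\mathcal L}{1-\epsilon},\qquad (1-\omega p)\,\mathcal L\le\mathcal R_1^{(p)}\le\frac{\mathcal L}{(1-\epsilon)(1-p)^r}.$$
The two lower bounds hold for every value of $\epsilon$.

We next describe the minimizers, beginning with a single class.

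**Proposition 7 (Equal sample sizes).** Let $r=1$, $n_1=n$, $k_1=k$ and $\mathbf H\neq0$. The minimum $\mathcal L$ is attained at
$$n_0+b_j=\sqrt{\max\{n_0^2,\ n(\lambda_j/\theta-n_0)\}},$$
where $\theta>0$ is chosen to give equality in (1).

*Example 1.* Let $\mathbf H=\mathbf I$ and $k=d$. With known participants, one basis vector per node gives EPR $d/(n_0+n)$. Under Poisson participation, equality in (1) with equal gains reads $b(n_0+b)=nn_0$. Hence every design has EPR at least $d/(n_0+\sqrt{nn_0})$.

Now let $k=2d$. Any design drawn from a fixed orthonormal eigenbasis misses at least $e^{-2}d$ directions on average, by Jensen's inequality. Its EPR is therefore at least $e^{-2}d/n_0$. Since $b_j=n$ is feasible, the design (4) has EPR at most $(1+o(1))\,d/(n_0+n)$ as $d\to\infty$. The improvement over eigenvector statistics is unbounded in $n/n_0$, and it persists for $\mathbf H$ near $\mathbf I$ with distinct eigenvalues.

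It is observed in [1] that nodes with more samples should serve larger eigenvalues. This principle survives, with bands of eigenvectors in place of single eigenvectors.

**Proposition 8 (Unequal sample sizes).** The minimum $\mathcal L$ is attained by an array with $b_1\ge\dots\ge b_d$ such that $b_{cj'}b_{c'j}=0$ whenever $c<c'$ and $j<j'$. Thus the classes occupy consecutive bands of the spectrum, and two bands share at most one eigenvector.

*Example 2.* The bands matter even when $\mathbf H=\mathbf I$. Measure sample sizes in units of $n_0$, and let $(n_1,n_2)=(4,1)$ and $k_1=k_2=3d/4$, with $3\mid d$. Uniformly random directions give $\mathbf M=\tau\mathbf I$. Theorem 4 then forces
$$1-\tau\le\frac34\Big(\frac{4\tau}{1+4\tau}+\frac{\tau}{1+\tau}\Big),$$
so $\tau>0.359$. Alternatively, give $2d/3$ directions to class 1 with $\tau_j=(\sqrt{73}-3)/16$, and the rest to class 2 with $\tau_j=(\sqrt{145}-9)/8$. This array is feasible and shows that $\mathcal L<0.358\,d$. For large $d$, the rotation-invariant design is therefore suboptimal for a rotation-invariant loss.

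## IV. Vector Transmission

In this section there is one class, with sample size $n$ and a Poisson number of responders of mean $k$. The target receives $mk$ real numbers on average, so one might expect (1) to hold with $mk$ on the right. The following constant measures how much of its second sum is unavoidable.

**Definition 9.** With $b_j$ denoting the eigenvalues of $\mathbf B$, the *overhead* of $m$-dimensional transmission is
$$\gamma_m=\inf\ \frac{mk-\frac1n\sum_jb_j}{\sum_jb_j/(n_0+b_j)}.$$
The infimum is over $d$, $n_0$, $n$, $k$ and all designs.

**Theorem 10.** We have $\gamma_1=1$, and $\frac12\le\gamma_m<1$ for every $m\ge2$. Moreover,
$$\limsup_{m\to\infty}\gamma_m\le\frac{64}{3\pi}-6<0.791.$$

In the construction, the parameter is a list of $m\times m$ matrices $\boldsymbol\Theta_0,\dots,\boldsymbol\Theta_L$. A node draws an index $l\ge1$ and a unit vector $\xi\in\mathbb R^m$. For a small $\kappa>0$, it sends its local estimate of one of
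$$(\sqrt{1-\kappa}\,\boldsymbol\Theta_0+\sqrt\kappa\,\boldsymbol\Theta_l)^{\mathrm T}\xi,\qquad(\sqrt{1-\kappa}\,\boldsymbol\Theta_0-\sqrt\kappa\,\boldsymbol\Theta_l)\,\xi .$$
Any two messages with the same index and opposite types share a bilinear form from which $\boldsymbol\Theta_l$ cancels. In contrast, when $m\ge2$, two messages of the same type almost surely repeat no measurement.

**Corollary 11.** For all $\mathbf H$, $k$ and $m$, we have $\mathcal R_m(\mathbf H,k)\ge\mathcal L(\mathbf H,2mk)$. For every $m\ge2$ there are $d,n_0,n,k$ and $\mathbf H\succ0$ such that $\mathcal R_m(\mathbf H,k)<\mathcal R_1(\mathbf H,mk)$.

Thus numbers that arrive in bundles of $m$ can be strictly more useful than the same expected quantity of numbers arriving independently.

## V. Conclusion

Under sparse random participation, the program (3) gives the best EPR of scalar statistics in the Gaussian model of [1]. It is asymptotically exact when every class has many responders and $\omega$ is bounded. Random-sign combinations over spectral bands attain it, while single eigenvectors can be far worse. For vector messages we have shown that the overhead lies in $[1/2,1)$, but we have not found its exact value. We also do not determine the optimal EPR for a response probability bounded away from zero.

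## Appendix

We use two standard facts about a Poisson process $\eta$ with finite intensity $\nu$ [14, Chs. 4 and 18]. For bounded $f$, the Mecke formula is
$$\mathbb E\sum_{x\in\eta}f(x,\eta)=\int\mathbb Ef(x,\eta+x)\,\nu(dx).$$
The analogous formula holds for ordered pairs of distinct points, with two points added and $\nu\otimes\nu$ in place of $\nu$. The Poincaré inequality is
$$\operatorname{Var}f(\eta)\le\int\mathbb E[f(\eta+x)-f(\eta)]^2\,\nu(dx).$$

Write $q_x=x^{\mathrm T}\mathbf Rx$, and let $\mathbf R_{+x}$ be the matrix $\mathbf R$ after adding the point $x$. The Sherman–Morrison formula gives
$$\mathbf R_{+x}x=\frac{\mathbf Rx}{1+q_x},\qquad\mathbf R-\mathbf R_{+x}=(1+q_x)\,\mathbf R_{+x}xx^{\mathrm T}\mathbf R_{+x}.\tag{5}$$

### A. Proof of Proposition 2

Let $\mathbf S=\sum_ix_ix_i^{\mathrm T}$, $\mathbf M=\mathbb E\mathbf R$, $\mathbf T=\int xx^{\mathrm T}(1+q_x)^{-1}\nu(dx)$ and $\mathbf K=\mathbf A+\mathbf T$. By the Mecke formula and (5),
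$$\mathbb E[\mathbf{RS}]=\mathbb E[\mathbf{RT}],\qquad\text{and hence}\qquad\mathbb E[\mathbf{RK}]=\mathbf I.\tag{6}$$
Expanding $\mathbb E[(\mathbf K-\mathbf M^{-1})\mathbf R(\mathbf K-\mathbf M^{-1})]\succeq0$ gives $\mathbf M^{-1}\preceq\mathbb E[\mathbf{KRK}]$.

Compare $\mathbf{KRK}$ with $(\mathbf A+\mathbf S)\mathbf R(\mathbf A+\mathbf S)=\mathbf A+\mathbf S$. By (6), the terms containing $\mathbf A$ in the two products have equal expectations. Therefore
$$\mathbf M^{-1}\preceq\mathbf A+\mathbb E\mathbf S-\mathbb E[\mathbf{SRS}]+\mathbb E[\mathbf{TRT}].\tag{7}$$

We split $\mathbf{SRS}=\sum_{i,j}(x_i^{\mathrm T}\mathbf Rx_j)\,x_ix_j^{\mathrm T}$ into two parts. The terms with $i=j$ have total expectation
$$\mathbb E\int\frac{q_x}{1+q_x}\,xx^{\mathrm T}\nu(dx)=\mathbb E\mathbf S-\mathbb E\mathbf T.$$

For the terms with $i\ne j$, put $\bar x=x/\sqrt{1+q_x}$ and $\rho_{xy}=\bar x^{\mathrm T}\mathbf R\bar y$. By Cauchy–Schwarz and the boundedness of $q_x$, the number $|\rho_{xy}|$ is bounded by a constant less than $1$. With $\mathbf U=[x,y]$, the Woodbury formula gives
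$$\mathbf U^{\mathrm T}\mathbf R_{+x+y}\mathbf U=\mathbf I-(\mathbf I+\mathbf U^{\mathrm T}\mathbf{RU})^{-1}.$$
Its off-diagonal entry is $x^{\mathrm T}\mathbf Ry/[(1+q_x)(1+q_y)(1-\rho_{xy}^2)]$. By the two-point Mecke formula, the terms with $i\neq j$ have total expectation
$$\mathbb E\iint\frac{\rho_{xy}}{1-\rho_{xy}^2}\,\bar x\bar y^{\mathrm T}\,\nu(dx)\nu(dy).$$

Since $\mathbf{TRT}=\iint\rho_{xy}\,\bar x\bar y^{\mathrm T}\nu(dx)\nu(dy)$, inequality (7) becomes
$$\mathbf M^{-1}\preceq\mathbf A+\mathbb E\mathbf T-\sum_{s=3,5,7,\dots}\mathbb E\iint\rho_{xy}^{\,s}\,\bar x\bar y^{\mathrm T}\,\nu(dx)\nu(dy).$$
Each double integral is positive semidefinite, as in Schur's product theorem. Indeed, its quadratic form at $z$ equals
$$\Big\|\int(z^{\mathrm T}\bar x)\,(\mathbf R^{1/2}\bar x)^{\otimes s}\,\nu(dx)\Big\|^2.$$
This proves (2). ∎

### B. Proof of Theorem 4

The matrix $\mathbf M$ is continuous under weak convergence of the design, and the set of feasible arrays is compact. We may therefore assume that the design has finite support.

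Represent a responder of class $c$ by the point $x=\sqrt{n_c}\,\boldsymbol\mu$. Let $\nu_c$ be the intensity of these points, which has mass $k_c$, and let $\mathbf S_c$ be their contribution to $\mathbf S$. Define
$$\mathbf T_c=\int\frac{xx^{\mathrm T}}{1+q_x}\nu_c(dx),\qquad\bar{\mathbf T}_c=\mathbb E\mathbf T_c,\qquad\ell_c=\mathbb E\operatorname{tr}(\mathbf{RS}_c).$$
As in (6), $\ell_c=\mathbb E\operatorname{tr}(\mathbf{RT}_c)$. Since $\|x\|^2=n_c$ on the support of $\nu_c$,
$$\ell_c+\operatorname{tr}(\bar{\mathbf T}_c)/n_c=k_c.\tag{8}$$
For one class, $\ell_1=\operatorname{tr}(\mathbf{MB})$, so (8) and the trace of (2) already give (1). The general case takes three steps.

*Step 1: a matrix form of Harris's inequality [15].* Let $\mathbf P$ and $\mathbf Q$ be bounded symmetric-matrix-valued functions of finitely many independent counts. Suppose that $\mathbf P$ is nonincreasing and $\mathbf Q$ is nondecreasing in each count, in the order $\preceq$. Then
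$$\mathbb E\operatorname{tr}(\mathbf{PQ})\le\operatorname{tr}(\mathbb E\mathbf P\,\mathbb E\mathbf Q).\tag{9}$$
For one count $N$ with an independent copy $N'$, this is the expectation of
$$\operatorname{tr}\big[(\mathbf P(N)-\mathbf P(N'))(\mathbf Q(N)-\mathbf Q(N'))\big]\le0.$$
Averaging over one count preserves monotonicity in the others, so (9) follows by induction.

*Step 2: a cut inequality.* Let $\mathcal U$ be a set of classes, and let $\boldsymbol\Pi$ be an orthogonal projection that commutes with $\mathbf M$. We claim that
$$\operatorname{tr}(\boldsymbol\Pi\mathbf{MB})\le\sum_{c\in\mathcal U}\ell_c+\sum_{c\notin\mathcal U}\operatorname{tr}(\boldsymbol\Pi\mathbf M\bar{\mathbf T}_c).\tag{10}$$
Let $\mathbb E'$ denote expectation given the responders of the classes in $\mathcal U$. Put
$$\mathbf S_{\mathcal U}=\sum_{c\in\mathcal U}\mathbf S_c,\quad\mathbf M'=\mathbb E'\mathbf R,\quad\mathbf K'=n_0\mathbf I+\sum_{c\notin\mathcal U}\mathbb E'\mathbf T_c,\quad\mathbf G=\mathbf M'^{-1}-\mathbf S_{\mathcal U}.$$
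By definition $\mathbf G\preceq\mathbf M'^{-1}$. Proposition 2, applied conditionally with $\mathbf A=n_0\mathbf I+\mathbf S_{\mathcal U}$, gives $\mathbf G\preceq\mathbf K'$.

Write $\boldsymbol\Pi=\mathbf{VV}^{\mathrm T}$, where $\mathbf V$ has orthonormal columns. Consider the shorted operator [16]
$$\mathbf N=\mathbf V(\mathbf V^{\mathrm T}\mathbf M'^{-1}\mathbf V)^{-1}\mathbf V^{\mathrm T},$$
with $\mathbf N=0$ if $\boldsymbol\Pi=0$. The matrix $\mathbf M'^{-1/2}\mathbf N\mathbf M'^{-1/2}$ is an orthogonal projection of rank $\operatorname{tr}\boldsymbol\Pi$. Consequently,
$$0\preceq\mathbf N\preceq\mathbf M',\qquad\operatorname{tr}[(\mathbf M'-\mathbf N)\mathbf M'^{-1}]=d-\operatorname{tr}\boldsymbol\Pi,\qquad\mathbf N=\boldsymbol\Pi\mathbf N\boldsymbol\Pi\preceq\boldsymbol\Pi\mathbf M'\boldsymbol\Pi.$$
We pair $\mathbf M'-\mathbf N$ with the first bound on $\mathbf G$, and $\mathbf N$ with the second:
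$$d-\operatorname{tr}(\mathbf M'\mathbf S_{\mathcal U})=\operatorname{tr}[(\mathbf M'-\mathbf N)\mathbf G]+\operatorname{tr}(\mathbf{NG})\le d-\operatorname{tr}\boldsymbol\Pi+\operatorname{tr}(\boldsymbol\Pi\mathbf M'\boldsymbol\Pi\mathbf K').$$

Adding a responder from a class in $\mathcal U$ decreases $\mathbf R$. It therefore decreases $\boldsymbol\Pi\mathbf M'\boldsymbol\Pi$ and increases $\mathbf K'$. Taking expectations and using (9), we obtain
$$\operatorname{tr}\boldsymbol\Pi\le\sum_{c\in\mathcal U}\ell_c+\operatorname{tr}\Big[\boldsymbol\Pi\mathbf M\Big(n_0\mathbf I+\sum_{c\notin\mathcal U}\bar{\mathbf T}_c\Big)\Big].$$
Since $\mathbf{MB}=\mathbf I-n_0\mathbf M$, this is (10).

*Step 3: duality.* Work in an eigenbasis of $\mathbf M$, so that $\mathbf B=\operatorname{diag}(b_j)$ and $\mathbf M=\operatorname{diag}(\tau_j)$. With the sums $b_j$ fixed, the constraints (3) are linear in the array. By the separating hyperplane theorem, they have a solution provided that, for every $\boldsymbol\pi\in\mathbb R_+^r$,
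$$\sum_j\zeta_j\tau_jb_j\le\sum_c\pi_ck_c,\qquad\text{where }\ \zeta_j=\min_c\pi_c\Big(1+\frac1{n_c\tau_j}\Big).$$

For $t>0$, apply (10) with $\mathcal U=\{c:\pi_c>t\}$ and with $\boldsymbol\Pi$ the projection onto the coordinates $\{j:\zeta_j>t\}$. Integrating over $t$ gives
$$\sum_j\zeta_j\tau_jb_j\le\sum_c\Big[\pi_c\ell_c+\sum_j(\zeta_j-\pi_c)_+\,\tau_j\,(\bar{\mathbf T}_c)_{jj}\Big].$$
By the definition of $\zeta_j$, we have $(\zeta_j-\pi_c)_+\tau_j\le\pi_c/n_c$. The right side is thus at most $\sum_c\pi_ck_c$ by (8). ∎

### C. Proof of Theorem 5

The proof is a quantitative form of the usual resolvent argument [7]. Discarding classes with $s_c=0$ can only increase $\mathbf M$, so assume that there are none. Work in the basis $(\boldsymbol v_j)$, with the notation of Appendix B.

A point of class $c$ has deterministic squared coordinates $x_j^2=\Sigma_{cj}:=n_cb_{cj}/s_c$, and its second moment is $\boldsymbol\Sigma_c=\operatorname{diag}_j(\Sigma_{cj})$. By sign symmetry, $\mathbf M$ is diagonal, say $\mathbf M=\operatorname{diag}(M_j)$. Put $g_c=\operatorname{tr}(\boldsymbol\Sigma_c\mathbf M)$. We always have $1+q_x\le\omega$ and $\mathbf{RSR}\preceq\mathbf R$. By the Mecke formula and (5),
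$$\sum_c\mathbb E\int\frac{\mathbf Rxx^{\mathrm T}\mathbf R}{(1+q_x)^2}\,\nu_c(dx)=\mathbb E[\mathbf{RSR}]\preceq\mathbf M.\tag{11}$$

*Step 1: fluctuations.* Let $x$ be an independent point of class $c$, so that $\mathbb Eq_x=g_c$. Put $Z=\|\boldsymbol\Sigma_c^{1/2}\mathbf R\boldsymbol\Sigma_c^{1/2}\|_F^2$. Inequality (11) gives $k_c\,\mathbb E[\mathbf R\boldsymbol\Sigma_c\mathbf R]\preceq\omega^2\mathbf M$, and hence $\mathbb EZ\le\omega^2g_c/k_c$.

Given $\mathbf R$, the variable $q_x$ is a quadratic form in independent signs. It has mean $\operatorname{tr}(\boldsymbol\Sigma_c\mathbf R)$ and variance at most $2Z$. The Poincaré inequality, (5) and the Mecke formula give
$$\operatorname{Var}\operatorname{tr}(\boldsymbol\Sigma_c\mathbf R)\le\omega^2\,\mathbb E\sum_i(x_i^{\mathrm T}\mathbf R\boldsymbol\Sigma_c\mathbf Rx_i)^2\le\omega^2\,\mathbb E\|\boldsymbol\Sigma_c^{1/2}\mathbf{RSR}\boldsymbol\Sigma_c^{1/2}\|_F^2\le\omega^2\,\mathbb EZ.$$
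The middle inequality adds the terms $(x_i^{\mathrm T}\mathbf R\boldsymbol\Sigma_c\mathbf Rx_{i'})^2$ with $i\ne i'$. Altogether,
$$\operatorname{Var}q_x\le(2+\omega^2)\,\mathbb EZ\le\delta^2g_c,\qquad\text{where }\ \delta=\omega^2\sqrt{3/k_{\min}}.\tag{12}$$

*Step 2: an approximate fixed point.* Put $\beta_j=\sum_ck_c\Sigma_{cj}/(1+g_c)$ and $z_j=M_j(n_0+\beta_j)$. The $(j,j)$ entry of $\mathbb E[\mathbf{RK}]=\mathbf I$ in (6) gives
$$z_j-1=\sum_c\mathbb E\int\frac{(\mathbf Rx)_j}{1+q_x}\cdot\frac{x_j\,(q_x-g_c)}{1+g_c}\,\nu_c(dx).$$
Apply Cauchy–Schwarz. The square of the first factor integrates to at most $M_j$, by (11). The square of the second integrates to at most $\delta^2\beta_j$, by (12) and because $x_j^2$ is deterministic. Hence $z_j-1\le\delta\sqrt{z_j}$, which implies
$$1/z_j\ge1-\delta.\tag{13}$$

*Step 3: comparison.* Put $g_c^*=\sum_j\Sigma_{cj}\tau_j$, which is at most $\omega-1$. Constraint (3) reads $s_c(1+g_c^*)\le n_ck_c$. Therefore $k_c\Sigma_{cj}\ge(1+g_c^*)b_{cj}$.

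Let $u=\max_jM_j/\tau_j$. There is nothing to prove unless $u>1$. Since $g_c\le ug_c^*$,
$$\frac{1+g_c^*}{1+g_c}\ge\frac{\omega}{1+u(\omega-1)}=:\psi,\qquad\psi\le1.$$
It follows that $n_0+\beta_j\ge\psi(n_0+b_j)$. At an index attaining $u$, we get $z_j\ge u\psi$. Then (13) yields
$$1-\delta\le\frac1{u\psi}=1-\frac{1-1/u}{\omega}.$$
Thus $1/u\ge1-\omega\delta=1-\epsilon$. ∎

### D. Proof of Corollary 6

By von Neumann's trace inequality, $\operatorname{tr}(\mathbf{HM})\ge\sum_j\lambda_j\tau_j$ when the eigenvalues $\tau_j$ of $\mathbf M$ are in increasing order. Feasibility is invariant under permutations of $j$. The bounds on $\mathcal R_1$ therefore follow from Theorems 4 and 5.

*Finite population, lower bound.* Since $e^{-p/(1-p)}\le1-p$, a Bernoulli$(p)$ variable is stochastically smaller than a Poisson variable of mean $p/(1-p)$. Replace each node by such a Poisson number of nodes with the same statistic. This can only decrease $\mathbf M$, so $\mathcal R_1^{(p)}\ge\mathcal L(\mathbf H,\boldsymbol k/(1-p))$.

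We may assume that $t=1-\omega p>0$. Since $1+n_c\tau_j\le\omega$,
$$\frac t{n_c}+\frac t{n_0+tb_j}\le\frac t{n_c}+\tau_j\le(1-p)\Big(\frac1{n_c}+\tau_j\Big).$$
Hence multiplication by $t$ turns an array feasible for $\boldsymbol k/(1-p)$ into one feasible for $\boldsymbol k$. It increases the objective by a factor of at most $1/t$, which proves the bound.

*Finite population, upper bound.* Draw the statistics of all nodes independently from (4), using a minimizing array. The resulting model differs from the Poisson model only in the laws of the $r$ counts.

The Binomial$(K,p)$ mass function is at most $1/(1-p)$ times the Poisson$(Kp)$ mass function; see [17] for a general form. To check this, put $\chi(s)=\log\frac{1-s/K}{1-p}$, which is decreasing and vanishes at $Kp$. The logarithm of the ratio of the masses at $N\le K$ is
$$Kp+K\log(1-p)+\sum_{i=0}^{N-1}\chi(i)\le Kp+K\log(1-p)+\chi(0)+\int_0^{Kp}\chi(s)\,ds=\chi(0).$$
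The EPR averaged over assignments is therefore at most $(1-p)^{-r}\mathcal L/(1-\epsilon)$. Some fixed assignment does at least as well. ∎

### E. Proofs of Propositions 7 and 8

For one class, the constraint is $\sum_j\varphi(\tau_j)\le k$, where
$$\varphi(\tau)=\frac{1/\tau-n_0}{n}+1-n_0\tau,\qquad0<\tau\le1/n_0.$$
The function $\lambda_j\tau+\theta\varphi(\tau)$ is convex, with derivative $\lambda_j-\theta(n_0+1/(n\tau^2))$. Its minimizer on $(0,1/n_0]$ is the value given in Proposition 7. As $\theta$ decreases from $\infty$ to $0$, the resulting sum $\sum_j\varphi(\tau_j)$ rises continuously from $0$ to $\infty$. Some $\theta$ therefore gives equality in (1), and the corresponding point is optimal. ∎

For Proposition 8, rearrangement gives a minimizer with $b_1\ge\dots\ge b_d$. Among the feasible arrays with these sums, take the lexicographically largest, with entries ordered by $(c,j)$. Put $w_{cj}=1/n_c+\tau_j$.

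Suppose that $c<c'$, $j<j'$ and $b_{cj'}b_{c'j}>0$. For small $t>0$, move the amount $tw_{cj'}$ from $b_{c'j}$ to $b_{cj}$, and the amount $tw_{cj}$ from $b_{cj'}$ to $b_{c'j'}$. The sums $b_j$ and the left side of (3) for class $c$ do not change. The left side for class $c'$ changes by
$$t(w_{cj}w_{c'j'}-w_{cj'}w_{c'j})=t\Big(\frac1{n_c}-\frac1{n_{c'}}\Big)(\tau_{j'}-\tau_j)\le0.$$
The new array is feasible and lexicographically larger, a contradiction. ∎

### F. Proof of Theorem 10

Only the ratio $a=n_0/n$ matters, so rescale to $n=1$. Then $\mathbf S=\sum_i\mathbf P_i$ is a sum of rank-$m$ orthogonal projections. Put $\mathbf J=a\mathbf I+\mathbf S$. The numerator and the denominator in Definition 9 are
$$\Delta=mk-\operatorname{tr}\mathbf B,\qquad D=d-a\operatorname{tr}\mathbf M=\mathbb E\operatorname{tr}(\mathbf{SR}).$$

*Step 1: the lower bounds.* Theorem 4 gives $\gamma_1\ge1$. For general $m$ we use symmetrization. Since $\mathbf S-\mathbf B=\mathbf J-\mathbf M^{-1}$, expanding the product gives
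$$\mathbb E\operatorname{tr}[(\mathbf S-\mathbf B)\mathbf J^{-1}(\mathbf S-\mathbf B)]=\operatorname{tr}(\mathbb E\mathbf J-\mathbf M^{-1})=\Delta.$$
The function
$$\operatorname{tr}(\mathbf X^{\mathrm T}\mathbf J^{-1}\mathbf X)=\max_{\mathbf Y}\operatorname{tr}(2\mathbf Y^{\mathrm T}\mathbf X-\mathbf Y^{\mathrm T}\mathbf{JY})$$
is subadditive in $(\mathbf X,\mathbf J)$. Apply this to $(\mathbf S-\mathbf B,\mathbf J)$ and $(\mathbf B-\mathbf S',\mathbf J')$, where primes denote an independent copy:
$$2\Delta\ge\mathbb E\operatorname{tr}[(\mathbf J+\mathbf J')^{-1}(\mathbf S-\mathbf S')^2].$$

Given the union of the two Poisson processes, each point belongs to either one independently with probability $1/2$. Since $\mathbf P_i^2=\mathbf P_i$, the conditional mean of $(\mathbf S-\mathbf S')^2$ is $\mathbf S+\mathbf S'$. By convexity of the trace of the inverse,
$$2\Delta\ge d-2a\,\mathbb E\operatorname{tr}(\mathbf J+\mathbf J')^{-1}\ge d-a\operatorname{tr}\mathbf M=D.$$
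Thus $\gamma_m\ge1/2$.

*Step 2: the construction.* Let $\mathbf W=\sum_{i\le N}\xi_i\xi_i^{\mathrm T}$, where $N$ is Poisson with mean $m$ and the $\xi_i$ are independent uniform unit vectors in $\mathbb R^m$. Let $\sigma$ be a uniformly chosen eigenvalue of $\mathbf W$, so that $\mathbb E\sigma=1$. Let $\sigma'$ be an independent copy of $\sigma$. For $\alpha>0$, put
$$f=\mathbb E\frac{(\sigma-\sigma')^2}{\alpha+\sigma+\sigma'}<2,\qquad h=\mathbb E\frac{\sigma+\sigma'}{\alpha+\sigma+\sigma'}.$$
We show that
$$\gamma_m\le f/h.\tag{14}$$

By continuity we may take $\alpha$ rational. Fix a rational $\kappa\in(0,1)$ and an integer $L$, and set $a=\alpha\kappa$ and $k=2mL$. Let $\mathbb R^d=\mathbb R^{L+1}\otimes\mathbb R^m\otimes\mathbb R^m$, and put $u_{l\pm}=\sqrt{1-\kappa}\,e_0\pm\sqrt\kappa\,e_l$ for $1\le l\le L$. A node draws $l$, a sign and a unit vector $\xi$ uniformly. According to the sign, it uses the rank-$m$ projection
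$$u_{l+}u_{l+}^{\mathrm T}\otimes\xi\xi^{\mathrm T}\otimes\mathbf I\qquad\text{or}\qquad u_{l-}u_{l-}^{\mathrm T}\otimes\mathbf I\otimes\xi\xi^{\mathrm T}.$$

Let $\mathbf W_{l\pm}$ be the sum of $\xi\xi^{\mathrm T}$ over the responders of type $(l,\pm)$. These matrices are independent copies of $\mathbf W$. Define the commuting matrices
$$\mathbf C_l=\mathbf W_{l+}\otimes\mathbf I+\mathbf I\otimes\mathbf W_{l-},\qquad\mathbf D_l=\mathbf W_{l+}\otimes\mathbf I-\mathbf I\otimes\mathbf W_{l-}.$$
The nonzero $m^2\times m^2$ blocks of $\mathbf J$ are
$$\mathbf J_{00}=a\mathbf I+(1-\kappa)\sum_l\mathbf C_l,\qquad\mathbf J_{0l}=\mathbf J_{l0}=\sqrt{\kappa(1-\kappa)}\,\mathbf D_l,\qquad\mathbf J_{ll}=\kappa(\alpha\mathbf I+\mathbf C_l).$$

Delete block $0$ from $\mathbf S$. Eigenvalue interlacing gives
$$D\ge\sum_l\mathbb E\operatorname{tr}[\mathbf C_l(\alpha\mathbf I+\mathbf C_l)^{-1}]=Lm^2h.$$

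The Schur complement formula gives
$$(\mathbf R_{00})^{-1}=a\mathbf I+(1-\kappa)\sum_l\mathbf G_l,\qquad\mathbf G_l=\mathbf C_l-\mathbf D_l^2(\alpha\mathbf I+\mathbf C_l)^{-1}.$$
The $\mathbf G_l$ are i.i.d. and satisfy $0\preceq\mathbf G_l\preceq\mathbf C_l$, so they have moments of all orders. Their mean commutes with $\mathbf O\otimes\mathbf O'$ for all orthogonal $\mathbf O,\mathbf O'$. It is therefore a multiple of $\mathbf I$, and its trace shows that it equals $(2-f)\mathbf I$.

By a fourth-moment bound, $L^{-1}\sum_l\mathbf G_l$ leaves any fixed neighborhood of its mean with probability $O(L^{-2})$. Also $\|\mathbf R_{00}\|\le1/a$. Hence
$$L\,\mathbf M_{00}\to\frac{\mathbf I}{(1-\kappa)(2-f)}\qquad\text{as }L\to\infty.$$
Since $\mathbf B\succeq0$ and $(\mathbf M^{-1})_{00}\succeq(\mathbf M_{00})^{-1}$,
$$\operatorname{tr}\mathbf B\ge\operatorname{tr}\mathbf B_{00}\ge Lm^2\,[(1-\kappa)(2-f)-o(1)].$$
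As $mk=2Lm^2$, we obtain $\Delta/D\le[2-(1-\kappa)(2-f)+o(1)]/h$. Letting $L\to\infty$ and then $\kappa\to0$ proves (14).

*Step 3: fixed $m$.* Put $s=\sigma+\sigma'$ and $Y=(\sigma-\sigma')^2-s$, so that $f-h=\mathbb E[Y/(\alpha+s)]$. If $m=1$, then $\sigma$ is Poisson and $\mathbb E[Y\mid s]=0$. Thus $f=h$, and $\gamma_1=1$.

For general $m$, expand $\mathbb E\sigma^t=m^{-1}\mathbb E\operatorname{tr}\mathbf W^t$ over the set partitions of $\{1,\dots,t\}$, which record the equal indices. Since $\mathbb E\,\xi\xi^{\mathrm T}=\mathbf I/m$, each noncrossing partition contributes $1$. For $t\le4$, the only crossing partition is $\{\{1,3\},\{2,4\}\}$. It contributes $m\,\mathbb E(\xi_1^{\mathrm T}\xi_2)^4=3/(m+2)$. The first four moments of $\sigma$ are therefore
$$1,\quad2,\quad5,\quad14+\frac3{m+2}.$$
It follows that $\mathbb EY=2-2=0$, $\mathbb E[Ys]=6-6=0$, and $\mathbb E[Ys^2]=(2\,\mathbb E\sigma^4-8)-22$. Now use
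$$\frac1{\alpha+s}=\frac1\alpha-\frac s{\alpha^2}+\frac{s^2}{\alpha^3}-\frac{s^3}{\alpha^3(\alpha+s)}.$$
This gives
$$f-h=-\frac{2(m-1)}{m+2}\,\alpha^{-3}+O(\alpha^{-4}).$$
For $m\ge2$ and large $\alpha$, the right side is negative. By (14), $\gamma_m<1$.

*Step 4: large $m$.* By the Marchenko–Pastur theorem [7], as $m\to\infty$ the variable $\sigma$ converges in law to the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$. The integrands of $f$ and $h$ are continuous with at most linear growth, and $\mathbb E\sigma^2=2$. Hence $f$ and $h$ converge as well.

Now let $\alpha\to0$. The limit of $h$ tends to $1$. Since $(x-y)^2/(x+y)=x+y-4xy/(x+y)$, the limit of $f$ tends to
$$2-4\iint\frac{\varrho(x)\varrho(y)}{x+y}\,dx\,dy,\qquad\text{where }\ \varrho(x)=\frac{\sqrt{x(4-x)}}{2\pi}.$$
The density $\varrho$ is a semicircle centered at $2$, and its Stieltjes transform gives
$$\int\frac{\varrho(y)}{x+y}\,dy=\frac{x+2-\sqrt{x(x+4)}}2.$$
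The double integral therefore equals
$$2-\frac1{4\pi}\int_0^4x\sqrt{16-x^2}\,dx=2-\frac{16}{3\pi}.$$
By (14), $\limsup_m\gamma_m\le64/(3\pi)-6$. ∎

### G. Proof of Corollary 11

Since $\gamma_m\ge1/2$, the eigenvalues of $\mathbf B$ satisfy (1) with $2mk$ on the right. The first claim follows by the trace inequality, as in Appendix D.

For the second claim, define the convex function
$$\Psi(\mathbf M)=\frac1n\operatorname{tr}(\mathbf M^{-1}-n_0\mathbf I)+\operatorname{tr}(\mathbf I-n_0\mathbf M).$$
Since $\gamma_m<1$, some $m$-dimensional design has an error covariance $\mathbf M_0$ with $\Psi(\mathbf M_0)>mk$. Take $\mathbf H=-\nabla\Psi(\mathbf M_0)=\mathbf M_0^{-2}/n+n_0\mathbf I$. By Theorem 4 and convexity, every scalar design with $mk$ expected responders satisfies
$$mk\ge\Psi(\mathbf M)\ge\Psi(\mathbf M_0)-\operatorname{tr}[\mathbf H(\mathbf M-\mathbf M_0)].$$
Its EPR therefore exceeds $\operatorname{tr}(\mathbf{HM}_0)$ by at least $\Psi(\mathbf M_0)-mk>0$. ∎
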